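# Multiple Kernel Similarity Can Be Near Chance on Classes That Multiple Kernels Separate

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online Multiple Kernel Similarity (OMKS) learning ranks images by a weighted sum of similarities, one for each kernel. Its mistake bound refers to the best single kernel, and one would like to replace that kernel by the best combination. We determine how far such an improvement can go when each kernel reads one of $m$ continuous modalities and the weights do not depend on the query. Suppose that a multiple kernel classifier separates two balanced classes with margin $\gamma$, and that triplets are sampled from the class labels. For each fixed $m\ge2$, the best advantage over random guessing that a sum of per-modality similarities can guarantee is $\Theta(1/\ln(1/\gamma))$ as $\gamma\to0$. For $m\ge100\ln(1/\gamma)$, it lies between $\gamma/2$ and $O(\gamma\ln(1/\gamma))$. The impossibility results hold for arbitrary kernels, operators and weights, and also for weighted votes. On the hard examples, the single-kernel algorithm OKS with the average kernel makes only $O(\gamma^{-4})$ mistakes in total. We also give an example in which leaving out any one of the $m^2$ cross-kernel blocks forces an error rate of nearly $1/4$.

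**Index Terms**—Similarity search, multiple kernel learning, online learning, lower bounds, discrepancy

## 1 Introduction

An image is usually described by several modalities, such as color, texture and local descriptors. None of them need be informative alone. Multiple Kernel Learning (MKL) exploits this in classification, where a sum of per-modality functions may separate classes that no single modality separates.

Xia, Hoi, Jin and Zhao [1] carried this idea over to retrieval. Their OMKS algorithm learns one operator for each kernel from triplets and returns a weighted sum of the resulting similarities. They observe that their objective has nearly the same form as the MKL objective. However, their guarantee [1, Theorem 2] compares OMKS only with the best single kernel. It is therefore natural to ask whether a better algorithm with the same form of output can rank well whenever MKL classifies well.

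In this paper we show that it cannot, and we measure the shortfall. Two images are in the same class when the *product* of their classifier scores is positive. This product pairs each modality of the query with every modality of the candidate, while OMKS pairs each modality only with itself. This observation alone gives no error bound, because only the order of the scores matters and the per-modality similarities may be arbitrary functions. In fact, we show that unbounded scores can always imitate the missing terms to a small extent.

Our results concern two balanced classes separated with margin $\gamma$, with features whose distributions have no atoms. The main contributions are as follows.

- We construct two linearly separable classes, with two scalar modalities, on which every sum or vote of per-modality similarities has triplet accuracy at most $1/2+O(1/\ln(1/\gamma))$. A second construction, with $O(\ln(1/\gamma))$ modalities, lowers this to $1/2+O(\gamma\ln(1/\gamma))$.
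- We prove converses for all tasks with margin $\gamma$. The first rate is optimal for each fixed number of modalities, and the second is optimal up to its logarithmic factor.
- We show that a margin guarantees perfect ranking exactly when it exceeds $1/2$, and that all $m^2$ cross-kernel blocks can be needed to bring the error much below $1/4$.

Section 2 discusses related work and Section 3 defines the problem. Section 4 states the main theorem and gives the constructions, which are analyzed in Section 5. Section 6 studies cross-kernel terms, and Section 7 concludes.

## 2 Related Work

The closest studies fall into three groups.

### 2.1 Multiple Kernel Similarity

OMKS combines the bilinear triplet model of OASIS [2] with online multiple kernel classification [3]. McFee and Lanckriet [4] learn a multi-modal distance by concatenating one projection for each kernel. Their squared distance is also a sum over kernels, so our impossibility results apply to it. These works give algorithms. They do not bound the loss caused by the additive form.

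### 2.2 Limits of Additive Models

It is well known that additive classifiers cannot express interactions such as parity. Hessel and Lee [5] test empirically whether multi-modal models use such interactions, and Stuart and Wolf [6] study the expressivity of contrastive architectures. Parity does not answer our question, since it already defeats the MKL classifier. In our examples the classification problem is exactly additive, and the obstruction arises only in passing from classes to similarity. We know of no earlier quantitative bound for this passage.

### 2.3 Threshold Functions and Discrepancy

Combining two halfspaces can greatly increase the degree needed to represent them [7], [8]. Those results concern exact representation by polynomials. We bound the correlation with a threshold of arbitrary per-modality functions.

Several of our tools are borrowed. The distribution in Section 4.2 is a variant of the one used by Srinivasan and Yehudayoff [9] for the discrepancy of greater-than, which builds on Kwapień and Pełczyński [10]. The use of tensor products for discrepancy follows [11]. Lemma 2 is the standard dyadic decomposition of a triangular matrix. The bound on integer weights in Section 5.2 is the classical argument of Muroga [12]. Expanding a threshold into exponentials with logarithmic total weight is also known; see [9], [13]. The new steps are the reduction of triplet ranking to these tools, the use of antisymmetry in Lemma 3, and the gating construction in Lemma 4.

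## 3 Preliminaries

### 3.1 OKS and OMKS

For a kernel $\kappa$ with Hilbert space $\mathcal H$ and an operator $L$ on $\mathcal H$, let $S_L(q,p)=\langle\kappa(q,\cdot),L[\kappa(p,\cdot)]\rangle$. The Online Kernel Similarity (OKS) algorithm learns $L$ by passive-aggressive updates [14] with a parameter $C$. We use the following case of [1, Theorem 1]. Suppose that $\kappa$ takes values in $[0,1]$, that $C\ge1/2$, and that some $L$ satisfies $S_L(p,p^+)-S_L(p,p^-)\ge1$ on every triplet. Then the number of mistakes of OKS satisfies

$$M\le2\|L-I\|_{HS}^2. \tag{1}$$

OMKS runs OKS on $m$ kernels and outputs $\sum_i\theta_iS_{L_i}(q,p)$. As in the experiments of [1], we assume that each kernel reads one modality. Several kernels may read the same modality.

### 3.2 Tasks and Additive Rules

An image is a tuple $x=(x_1,\dots,x_m)$, where $x_i$ lies in a Borel subset $\mathcal X_i$ of a Euclidean space. All functions below are measurable.

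A *task* is a pair of distributions $\mu_+,\mu_-$ on images, such that each $x_i$ has no atoms under either distribution. The task *has margin* $\gamma$ if there are weights $\theta_i\ge0$ with sum one and functions $f_i:\mathcal X_i\to[-1,1]$ such that

$$f(x)=\sum_i\theta_if_i(x_i)\quad\text{satisfies}\quad yf(x)\ge\gamma\quad\mu_y\text{-almost surely},\quad y=\pm1. \tag{2}$$

In particular, if $\kappa_i(x_i,x_i)\le1$, an MKL classifier with zero hinge loss and $\|f_i\|_{\mathcal H_i}\le b$ for all $i$ gives margin $1/b$.

A *triplet* is drawn by choosing $y=\pm1$ uniformly, and then independently $p,p^+\sim\mu_y$ and $p^-\sim\mu_{-y}$. A *rule* is a real function $H(q,u,v)$ that is antisymmetric in $u$ and $v$. Its error and advantage are

$$\operatorname{err}(H)=\Pr[H(p,p^+,p^-)\le0],\qquad\operatorname{adv}(H)=\mathbb E\operatorname{sgn}H(p,p^+,p^-),$$

where $\operatorname{sgn}0=0$. Thus $\operatorname{err}(H)\ge(1-\operatorname{adv}(H))/2$, with equality when ties have probability zero. A similarity $S$ defines the rule $S(q,u)-S(q,v)$.

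A rule is *additive* if

$$H(q,u,v)=\sum_{i=1}^mh_i(q_i,u_i,v_i),\qquad h_i(q_i,v_i,u_i)=-h_i(q_i,u_i,v_i). \tag{3}$$

Every *additive similarity* $\sum_iS_i(q_i,p_i)$ defines an additive rule. This covers every possible output of OMKS.

**Remark.** The mistake count in [1, Theorem 2] is expressed through a weighted vote of the kernels, which is a different rule from the weighted sum of their scores. The vote is additive too, since it is built from the signs of the per-kernel score differences. Our impossibility results therefore cover both.

Throughout, we write $\sigma=(\mu_+-\mu_-)/2$ and $\mu=(\mu_++\mu_-)/2$.

**Lemma 1:** Every rule satisfies

$$\operatorname{adv}(H)=\int\operatorname{sgn}H\;d(\sigma\otimes\mu_+\otimes\mu_-)=2\int\operatorname{sgn}H\;d(\sigma\otimes\sigma\otimes\mu).$$

*Proof:* For the first identity, exchange $u$ and $v$ in the term with $y=-1$. For the second, expand $\mu_+\otimes\mu_-=(\mu+\sigma)\otimes(\mu-\sigma)$. By antisymmetry, the terms $\mu\otimes\mu$ and $\sigma\otimes\sigma$ contribute zero, while $\sigma\otimes\mu$ and $-\mu\otimes\sigma$ contribute equally. □

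## 4 Limits of Multiple Kernel Similarity

We first state the main result and then describe the two tasks behind it.

### 4.1 The Guaranteed Advantage

Define

$$A(m,\gamma)=\inf_{\text{tasks}}\ \sup_{\text{additive }H}\operatorname{adv}(H),$$

where the infimum is over tasks with $m$ modalities and margin $\gamma$. The supremum allows full knowledge of the task and unlimited computation.

**Theorem 1:** There is an absolute constant $c_0$ such that, for all $m\ge2$ and $0<\gamma\le1/2$,

$$\max\left\{\frac\gamma2,\ \frac{\pi^{-m}}{4\ln(8/\gamma)}\right\}\le A(m,\gamma)\le c_0\min\left\{\frac1{\ln(1/\gamma)},\ \gamma\ln\frac1\gamma+e^{-m/100}\right\}. \tag{4}$$

The left inequality holds even if the supremum is restricted to additive similarities.

For fixed $m$, this gives $A(m,\gamma)=\Theta(1/\ln(1/\gamma))$. For $m\ge100\ln(1/\gamma)$, the two sides differ by a factor $O(\ln(1/\gamma))$. For all sufficiently small $\gamma$, uniformly in $m\ge2$,

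$$\ln\frac1{A(m,\gamma)}=\Theta\left(\min\left\{\ln\frac1\gamma,\ m+\ln\ln\frac1\gamma\right\}\right).$$

In both tasks below, the modalities are scalars in $[-1,1]$, and the classifier (2) is simply their mean.

### 4.2 A Task with Two Modalities

Fix an integer $N\ge2$. Let $\ell_N=\sum_{k=1}^N1/k$ and

$$Z=\sum_{1\le b<a\le N}\frac1{a-b}=N(\ell_N-1).$$

For class $y$, draw $(a,b)\in\{1,\dots,N\}^2$ with probability $1/(Z|a-b|)$ among the pairs with $\operatorname{sgn}(a-b)=y$. Draw $\xi_1,\xi_2$ independently and uniformly from $[0,1/2]$, and set

$$x_1=\frac{a-\xi_1}N,\qquad x_2=-\frac{b-\xi_2}N.$$

We call the variables $\xi_i$ the *jitter*. Since $y(x_1+x_2)\ge1/(2N)$, the task has margin $1/(4N)$.

### 4.3 A Task with Many Modalities

Fix $m\ge2$ and an odd integer $K=2W+1\ge5$. Let $J=\{-W,\dots,W\}$ and $s(z)=\sum_iz_i$. For class $y$, draw $z$ uniformly from $\{z\in J^m:s(z)=y\}$. Draw jitters $\xi_i$ independently and uniformly from $[-1/(2m),1/(2m)]$, and set

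$$x_i=\frac{z_i+\xi_i}K.$$

Since $y\sum_ix_i\ge1/(2K)$, the task has margin $1/(2mK)$.

## 5 Theoretical Analysis

### 5.1 Two Modalities

**Theorem 2:** On the task of Section 4.2, every additive rule satisfies

$$\operatorname{adv}(H)\le\frac{\pi^2}2\cdot\frac{\lceil\log_2(2N^3)\rceil\,\ell_N}{(\ell_N-1)^3}=O\left(\frac1{\ln N}\right).$$

The class of the query and the order of the candidates each contribute a factor of order $1/\ln N$. The next lemma shows that a threshold with arbitrary real values can recover only one of these factors. Here $\|\cdot\|$ is the spectral norm.

**Lemma 2:** For every real $D\times D$ matrix $G$ and all $\alpha,\beta\in\mathbb R^D$,

$$\Big|\sum_{r,c}G_{rc}\operatorname{sgn}(\alpha_r-\beta_c)\Big|\le\lceil\log_2(2D)\rceil\,D\,\|G\|.$$

*Proof:* Replace each entry of $\alpha$ and $\beta$ by its rank among their at most $2D$ distinct values. Write the ranks as binary strings of length $k=\lceil\log_2(2D)\rceil$. For a nonempty string $w$, let $w'$ be $w$ with its last bit flipped. Let $R_w$ be the set of rows whose string begins with $w$, and let $C_w$ be the corresponding set of columns.

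Grouping the entries by the first bit at which the two strings differ gives

$$\big(\operatorname{sgn}(\alpha_r-\beta_c)\big)_{r,c}=\sum_{j=1}^k\sum_{|w|=j}\pm\mathbf 1_{R_w}\mathbf 1_{C_{w'}}^{\top}.$$

For fixed $j$, the sets $R_w$ partition the rows and the sets $C_{w'}$ partition the columns. By the Cauchy–Schwarz inequality, level $j$ contributes at most $\|G\|\sum_w\sqrt{|R_w||C_{w'}|}\le\|G\|D$. □

*Proof of Theorem 2:* The integer parts of $\sigma$ and $\mu$ are the $N\times N$ matrices with zero diagonal and off-diagonal entries

$$\sigma_{ab}=\frac1{2Z(a-b)},\qquad\mu_{ab}=\frac1{2Z|a-b|}.$$

Hilbert's inequality states that the matrix with off-diagonal entries $1/(a-b)$ and zero diagonal has norm at most $\pi$. Hence $\|\sigma\|\le\pi/(2Z)$. The matrix $\mu$ is symmetric and nonnegative, with row sums at most $\ell_N/Z$. Therefore $G=\sigma\otimes\sigma\otimes\mu$ satisfies

$$\|G\|\le\frac{\pi^2\ell_N}{4Z^3}.$$

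Condition on the jitters of all three images. Then $h_1$ depends only on the three values of $a$, which index the rows of $G$. Likewise, $h_2$ depends only on the three values of $b$, which index its columns.

Apply Lemma 2 with $D=N^3$, $\alpha=h_1$ and $\beta=-h_2$. Averaging over the jitters and using the second identity of Lemma 1 gives

$$\operatorname{adv}(H)\le2\lceil\log_2(2N^3)\rceil N^3\,\frac{\pi^2\ell_N}{4Z^3}.$$

Substituting $Z=N(\ell_N-1)$ completes the proof. □

### 5.2 Many Modalities

**Theorem 3:** On the task of Section 4.3, every additive rule satisfies

$$\operatorname{adv}(H)\le\frac8K+8m^5K^9\left(\frac34\right)^{m/2}. \tag{5}$$

In particular, if $K\le e^{m/100}$, then $\operatorname{adv}(H)=O(1/K)$ with an absolute constant.

We split the class of the query into Fourier frequencies. Those near $0$ and $\pi$ have small total weight. At every other frequency, each modality loses a constant factor, because an antisymmetric function cannot follow a phase that depends only on the query.

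Let $\Omega=J^3\times\{\pm1\}$. For $\omega=(q,u,v,\varepsilon)\in\Omega$, write $\omega^*=(q,v,u,-\varepsilon)$.

**Lemma 3:** Let $h:\Omega\to\mathbb R$ satisfy $h(\omega^*)=-h(\omega)$, and let $\omega$ be uniform on $\Omega$. For all real $t,a,b,c$ with $|\sin a|\ge2/K$,

$$\big|\mathbb E\,e^{\mathrm i(th(\omega)+aq+bu+cv)}\big|\le\sqrt{3/4}.$$

*Proof:* Denote the left side by $\Xi$. For a suitable constant $\alpha$, we have $\Xi=\mathbb E\cos(th+aq+bu+cv+\alpha)$. Averaging the integrand over $\omega$ and $\omega^*$ gives

$$\Xi=\mathbb E\left[\cos\Big(aq+\tfrac{(b+c)(u+v)}2+\alpha\Big)\cos\Big(th+\tfrac{(b-c)(u-v)}2\Big)\right].$$

Bound the second cosine by one in absolute value and apply the Cauchy–Schwarz inequality. Since $q$ is independent of $(u,v)$,

$$\Xi^2\le\frac12+\frac12\big|\mathbb E\,e^{2\mathrm iaq}\big|=\frac12+\frac{|\sin Ka|}{2K|\sin a|}\le\frac34.\qquad\square$$

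*Proof of Theorem 3:* All integrals in this proof are over $[-\pi,\pi]$, with Lebesgue measure normalized to have total mass one.

For $z$ uniform on $J^m$, let $P_k=\Pr[s(z)=k]$. A convolution of symmetric unimodal sequences is symmetric and unimodal, so $P_k\le P_1=P_{-1}$ for all $k\ne0$. Also $P_0\le1/K\le1/5$, and $s$ takes at most $mK$ nonzero values. Hence

$$P_1\ge\frac4{5mK},\qquad P_1^{-3}\le2m^3K^3. \tag{6}$$

*Step 1: Reduction to a finite problem.* Introduce independent uniform signs $\varepsilon_i$. When $\varepsilon_i=-1$, exchange the jitters of the two candidates in modality $i$. This does not change the joint distribution.

Now condition on the jitter values before the exchange. Each $h_i$ becomes a function on $\Omega$, and (3) gives $h_i(\omega^*)=-h_i(\omega)$.

Let $\psi(\pm1)=\pm1/2$, and let $\psi(k)=0$ for all other integers $k$. By the first identity of Lemma 1, it suffices to bound

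$$\Gamma=P_1^{-3}\,\mathbb E\big[\psi(s(q))\,\mathbf 1\{s(u)=1\}\,\mathbf 1\{s(v)=-1\}\operatorname{sgn}H\big]. \tag{7}$$

Here $q,u,v\in J^m$ denote the integer parts, and the expectation is uniform on $\Omega^m$.

*Step 2: Fourier expansion of the sign.* Regard the $d=2mK^3$ values $h_i(\omega)$ as unknowns. Impose the equations $h_i(\omega)+h_i(\omega^*)=0$. At each point of $\Omega^m$, impose $H\ge1$, $H=0$ or $H\le-1$, according to the sign of the given rule.

This system is feasible, by rescaling the given rule. Its coefficients and right-hand sides lie in $\{0,\pm1\}$. A minimal face of its solution set is an affine space defined by tight constraints. By Cramer's rule, this face contains a point whose coordinates are ratios of determinants of order at most $d$, with a common denominator. Multiplying by the absolute value of that denominator gives an integer solution with entries at most $d!$ in absolute value.

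We may therefore assume that $H$ is integer valued with $|H|\le U:=m\cdot d!$. Let $\phi(t)=2\sum_{j=1}^U\sin jt$. For integers $|k|\le U$,

$$\operatorname{sgn}k=-\mathrm i\int\phi(t)e^{\mathrm ikt}\,dt.$$

Since $|\phi(t)|\le\min\{2U,2\pi/|t|\}$ and $d\ge500$,

$$\int|\phi(t)|\,dt\le2+2\ln U\le d^2=4m^2K^6. \tag{8}$$

*Step 3: Frequencies near $0$ and $\pi$.* Put $\tau=2/K$. Let $\rho$ be the odd function on $[-1,1]$ with $\rho(r)=r$ on $[0,\tau]$, $\rho(r)=2\tau-r$ on $[\tau,2\tau]$, and $\rho(r)=0$ on $[2\tau,1]$. Let $g(a)=\rho(\sin a)$.

Since $\psi(k)=\int\sin a\sin ka\,da$, we can write $\psi=\psi_0+\psi_1$, where

$$\psi_0(k)=-\mathrm i\int g(a)e^{\mathrm ika}\,da,\qquad\psi_1(k)=-\mathrm i\int(\sin a-g(a))e^{\mathrm ika}\,da.$$

Both functions are real and odd.

The function $g$ is 1-Lipschitz and satisfies $|g|\le\tau$. It vanishes outside a set of measure $(2/\pi)\arcsin(2\tau)\le2\tau$. Parseval's identity gives $\sum_k\psi_0(k)^2\le2\tau^3$ and $\sum_kk^2\psi_0(k)^2\le2\tau$. As in Carlson's inequality,

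$$\sum_{k\ne0}|\psi_0(k)|\le\Big(\sum_k(1+\tau^2k^2)\psi_0(k)^2\Big)^{1/2}\Big(\sum_{k\ne0}\frac1{1+\tau^2k^2}\Big)^{1/2}\le\sqrt{4\tau^3}\sqrt{\frac\pi\tau}\le4\tau.$$

We have $\psi_0(0)=0$ and $P_k\le P_1$ for $k\ne0$. So the contribution of $\psi_0$ to (7) is at most

$$P_1^{-1}\sum_kP_k|\psi_0(k)|\le4\tau=\frac8K.$$

*Step 4: The remaining frequencies.* The function $\sin a-g(a)$ is at most one in absolute value, and it vanishes when $|\sin a|\le2/K$.

In (7), replace $\psi$ by the integral for $\psi_1$ and expand $\operatorname{sgn}H$ as in Step 2. Expand the indicators by $\mathbf 1\{k=\pm1\}=\int e^{\mathrm ib(k\mp1)}\,db$. The expectation then factors over the modalities. By (8), the contribution of $\psi_1$ is at most

$$P_1^{-3}\cdot4m^2K^6\cdot\sup_{t,b,c,\ |\sin a|\ge2/K}\ \prod_{i=1}^m\big|\mathbb E\,e^{\mathrm i(th_i+aq_i+bu_i+cv_i)}\big|.$$

By (6) and Lemma 3, this is at most $8m^5K^9(3/4)^{m/2}$, which proves (5).

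Finally, suppose that $K\le e^{m/100}$. The second term of (5) is then at most $8m^5e^{m/10}(3/4)^{m/2}/K$. This is $O(1/K)$ because $\frac12\ln\frac43>\frac1{10}$. □

### 5.3 What Additive Similarities Can Always Achieve

We now turn to arbitrary tasks. The idea is to rank every query's candidates by $\pm f$, and to let each modality drown this ranking in noise when the query fails a test. Call $B=B_1\times\dots\times B_m$ a *box* if each $B_i\subseteq\mathcal X_i$ is a Borel set.

**Lemma 4:** Consider a task with positive margin, a box $B$, and $\eta>0$. There is an additive similarity with advantage at least $|\sigma(B)|-\eta$ whose ties have probability zero.

*Proof:* Choose $\varepsilon=\pm1$ with $\varepsilon\sigma(B)=|\sigma(B)|$. Let $w_1,\dots,w_m$ be independent standard Gaussian vectors, and set

$$S(q,p)=\sum_{i=1}^m\Big(\varepsilon\theta_if_i(p_i)+\lambda\,\mathbf 1\{q_i\notin B_i\}\langle w_i,p_i\rangle\Big),\qquad\lambda>0. \tag{9}$$

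Let $u\sim\mu_+$ and $v\sim\mu_-$ be independent. Almost surely $f(u)>f(v)$. Also, $u_i\ne v_i$ almost surely for every $i$, because the marginals have no atoms.

If $q\in B$, then $S(q,u)-S(q,v)$ has sign $\varepsilon$. If $q\notin B$, this difference is $\varepsilon(f(u)-f(v))$ plus $\lambda$ times a centered Gaussian variable of positive variance. It is then nonzero almost surely, and its expected sign over $w$ tends to zero as $\lambda\to\infty$.

By Lemma 1 and dominated convergence, the expected advantage tends to $\varepsilon\sigma(B)$. Take $\lambda$ large. Almost every $w$ gives ties of probability zero, and some such $w$ has at least the expected advantage. □

**Lemma 5:** For every task with margin $\gamma\in(0,1]$,

$$\sup_{\text{boxes }B}|\sigma(B)|\ge\max\left\{\frac\gamma2,\ \frac{\pi^{-m}}{4\ln(8/\gamma)}\right\}.$$

*Proof:* Since $\int f\,d\sigma\ge\gamma$, some $i$ has $\int f_i\,d\sigma\ge\gamma$. The measure $\sigma$ has total mass zero, so

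$$\int f_i\,d\sigma=\int_{-1}^1\sigma\{x:f_i(x_i)>t\}\,dt.$$

This gives the first bound.

For the second, consider the odd function

$$F(r)=\int_1^{8/\gamma}\frac{\sin tr}t\,dt=\operatorname{Si}(8r/\gamma)-\operatorname{Si}(r).$$

For $r>0$, the sine integral satisfies $\operatorname{Si}(r)\le r$ and $|\operatorname{Si}(r)-\pi/2|\le2/r$. Thus $F\ge\pi/2-1/4-1>1/4$ on $[\gamma,1]$, and so $\int F(f)\,d\sigma\ge1/4$. It follows that some $t$ satisfies

$$\Big|\int e^{\mathrm itf}\,d\sigma\Big|\ge\frac1{4\ln(8/\gamma)}.$$

Now apply the identity

$$e^{\mathrm i\beta}=\frac12\int_0^{2\pi}e^{\mathrm i\alpha}\,\mathbf 1\{\cos(\beta-\alpha)>0\}\,d\alpha$$

to each factor of $e^{\mathrm itf}=\prod_je^{\mathrm it\theta_jf_j}$. This writes $e^{\mathrm itf}$ as an integral of indicators of boxes, with total absolute weight $\pi^m$. The second bound follows. □

**Remark.** Suppose that each $\mathcal H_i$ is dense in $L^2$ of the $i$th marginal of $\mu$. Then the advantage in Lemma 4 can be approached within the model of [1]. Each summand of (9) is a sum of two products $a(q_i)b(p_i)$, and we can approximate the factors in probability by elements of $\mathcal H_i$. For $a,b\in\mathcal H_i$, the product $a(q_i)b(p_i)$ is the similarity of the operator $h\mapsto\langle b,h\rangle a$. Since ties have probability zero, the advantages converge. Operators of rank two therefore suffice.

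### 5.4 Proof of Theorem 1

Lemmas 4 and 5 give the left inequality in (4).

For the right inequality, note that $A(m,\gamma)$ is nondecreasing in $\gamma$. It is nonincreasing in $m$, because duplicating a modality preserves the margin and creates no new additive rules.

For $\gamma\le1/8$, Theorem 2 with $N=\lfloor1/(4\gamma)\rfloor$ gives $A(m,\gamma)=O(1/\ln(1/\gamma))$. For larger $\gamma$, this bound follows from $A\le1$.

Next, put

$$m'=\min\{m,\lceil100\ln(1/\gamma)\rceil\},\qquad K^*=\min\left\{e^{m'/100},\frac1{2m'\gamma}\right\}.$$

If $K^*<5$, then $A(m,\gamma)\le5/K^*$ trivially. Otherwise, apply Theorem 3 with $m'$ modalities and the largest odd $K\le K^*$. That task has margin at least $\gamma$, and $K\ge K^*/2$. In both cases $A(m,\gamma)=O(1/K^*)$. Finally,

$$\frac1{K^*}\le e^{-m'/100}+2m'\gamma=O\left(e^{-m/100}+\gamma\ln\frac1\gamma\right).\qquad\square$$

## 6 The Role of Cross-Kernel Terms

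A natural repair is to allow similarities of the form $\sum_{(k,l)\in E}S_{kl}(q_k,p_l)$. We call $(k,l)$ a *block*. OMKS uses the $m$ diagonal blocks, whereas an operator for the average kernel uses all $m^2$.

### 6.1 Omitting a Single Block

Write $x_{-i}$ for $x$ without its $i$th modality. A rule *omits block* $(i,j)$ if

$$H(q,u,v)=h(q_{-i},u_j,v_j)+h'(q,u_{-j},v_{-j}),$$

where $h$ and $h'$ are antisymmetric in their last two arguments. This includes every similarity above with $(i,j)\notin E$. It also includes every additive rule when $i\ne j$.

Let $\delta_i$ be the total variation distance between the distributions of $x_{-i}$ under $\mu_+$ and $\mu_-$.

**Lemma 6:** If $H$ omits block $(i,j)$, then $\operatorname{err}(H)\ge(1-\delta_i)(1-\delta_j)^2/4$.

*Proof:* Couple $q^+\sim\mu_+$ and $q^-\sim\mu_-$ so that they agree outside modality $i$ with probability $1-\delta_i$. Independently, take two such pairs $(u^+,u^-)$ and $(v^+,v^-)$ for modality $j$. Consider the triplets

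$$(q^+,u^+,v^-),\quad(q^+,v^+,u^-),\quad(q^-,v^-,u^+),\quad(q^-,u^-,v^+).$$

The first two are distributed as a triplet with $y=1$, and the last two as a triplet with $y=-1$. Their mistake probabilities therefore add up to $4\operatorname{err}(H)$.

Suppose that all three couplings succeed. The $h'$ terms cancel between the first and second triplets, and between the third and fourth. The $h$ terms cancel between the first and third, and between the second and fourth. So the four values of $H$ sum to zero, and at least one of them is a mistake. □

**Proposition 1:** On the task of Section 4.3, every rule that omits a block has error at least $1/4-3/(2K)$. For every $\eta>0$, some similarity with $2m-1$ blocks has error at most $1/4+\eta$. Some similarity with all $m^2$ blocks has error zero.

*Proof:* In class $y$, the vector $z_{-i}$ is uniform on the set where $|y-s(z_{-i})|\le W$. The two sets have equal size. Thus $\delta_i$ is the probability, in class $+1$, that $s(z_{-i})\in\{W,W+1\}$. By unimodality, these are the two least likely of the $K$ values $1-W,\dots,W+1$. Hence $\delta_i\le2/K$, and Lemma 6 gives the first claim.

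For the second claim, let $z_i(q)$ be the integer nearest to $Kq_i$, and take

$$S(q,p)=\sum_jp_j+\lambda\Big(\sum_iz_i(q)-1\Big)p_1.$$

This uses only the blocks $(j,j)$ and $(i,1)$. It makes no mistakes on queries of class $+1$. On queries of class $-1$, it ranks by $\mp p_1$ in the limit $\lambda\to\pm\infty$. One of these two orders has error at most $1/2$.

For the last claim, take $S(q,p)=(\sum_iq_i)(\sum_jp_j)$. □

For large $K$ and $m\ge100\ln K$, the best error on this task is thus about $1/2$ with the diagonal blocks. It is about $1/4$ with the best choice of between $2m-1$ and $m^2-1$ blocks, and it is zero with all of them.

### 6.2 The Margin Needed for Perfect Ranking

**Proposition 2:** Every task with margin $\gamma>1/2$ has an additive similarity with error zero. There is a task with two modalities and margin $1/2$ on which every additive rule has error at least $1/32$.

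*Proof:* Let $S(q,p)=\sum_i\theta_if_i(q_i)f_i(p_i)$, and let $y_q,y_p$ be the classes of $q,p$. For $a,b\le1$ we have $ab\ge a+b-1$. Applying this with $a=y_qf_i(q_i)$ and $b=y_pf_i(p_i)$ gives $y_qy_pS(q,p)\ge2\gamma-1>0$. This proves the first claim.

For the second, let $z$ be uniform on $\{(y,0),(0,y)\}$ in class $y$. Set $x_i=z_i+\xi_i$, with independent jitters uniform on $[-1/4,1/4]$. Taking $f_i(x_i)=z_i$ and equal weights gives margin $1/2$. Here $\delta_1=\delta_2=1/2$, so Lemma 6 applies. □

### 6.3 Comparison with the Average Kernel

The experiments in [1] include a baseline, OKS-Avg, that runs OKS on the average of the kernels. Our tasks separate this baseline from every algorithm with the output form of OMKS.

**Corollary 1:** Take either task of Section 4. Let $\gamma$ be its stated margin, and let $\varepsilon$ be the bound in Theorem 2 or Theorem 3, respectively. Present $T$ independent triplets.

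1. Every online algorithm that chooses an additive rule before each triplet makes at least $(1-\varepsilon)T/2$ mistakes in expectation. This holds for every choice of per-modality kernels.
2. OKS with $C\ge1/2$ and the kernel $\bar\kappa(x,x')=\frac1m\sum_ie^{-|x_i-x_i'|}$ makes at most $11\gamma^{-4}$ mistakes, for every $T$.

*Proof:* The first claim follows by conditioning on the past in each round.

For the second, let $\nu$ be the signed measure on $[-1,1]$ with density $r/2$ and point masses $+1$ at $r=1$ and $-1$ at $r=-1$. Direct integration gives $\int e^{-|t-r|}\,d\nu(r)=t$ for $t\in[-1,1]$. So the identity function has squared norm $\int r\,d\nu(r)=7/3$ for the kernel $e^{-|t-t'|}$. It follows that $f(x)=\frac1m\sum_ix_i$ has squared norm at most $7/3$ for $\bar\kappa$.

Let $L[h]=h+\gamma^{-2}\langle f,h\rangle f$. Then $S_L(q,p)=\bar\kappa(q,p)+\gamma^{-2}f(q)f(p)$, and every triplet satisfies

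$$S_L(p,p^+)-S_L(p,p^-)\ge-1+2=1.$$

Since $\|L-I\|_{HS}^2\le(7/3)^2\gamma^{-4}$, the bound (1) gives the claim. □

## 7 Conclusions

This paper studied whether the guarantee of OMKS can be extended from the best kernel to the best multiple kernel classifier. When each kernel reads one modality and the weights do not depend on the query, no choice of operators or weights achieves this. The triplet accuracy can tend to $1/2$ on classes that MKL separates perfectly, while one operator for the average kernel makes finitely many mistakes.

For tasks with continuous modalities, we determined the order of the guaranteed advantage for every fixed $m\ge2$, and up to a factor $O(\ln(1/\gamma))$ for $m\ge100\ln(1/\gamma)$. We have not removed that factor, and in the intermediate range our two bounds match only up to a constant in the exponent. The results are worst-case statements about triplet error. They do not bound mean average precision or precision at the top of the list.
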